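# Recycling samples in nonconvex constrained composition optimization: sample complexity below $\epsilon^{-4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization of a composition of two expected-value functions under nonconvex constraints, assuming bounded variance and smoothness of the expectations only. Jin and Wang find an $\epsilon$-stationary point of this problem with $\mathcal O(\epsilon^{-5})$ samples. We analyze a method that passes repeatedly over one data set and coarsely rounds its iterate between passes. If the domain lies in an $\ell_1$-ball of $\mathbb R^n$, as the simplex does, the method needs $\mathcal O(\sqrt{\log(2n)}\,\epsilon^{-3})$ samples. We prove that every single-pass method needs $\Omega(\epsilon^{-4}/\log^4(1/\epsilon))$ samples on a simplex of polynomial dimension, so this gain is impossible without reuse. On a domain of Gaussian width $\mathrm w$ our bound is $\mathcal O(\epsilon^{-2}+\mathrm w\epsilon^{-3})$, and on every domain it is $\mathcal O(\epsilon^{-4})$. The initial point may be infeasible, and $\tilde{\mathcal O}(\epsilon^{-5/2})$ proximal steps suffice. A two-stage variant that begins with an exhaustive search needs $\tilde{\mathcal O}(n^{1/3}\epsilon^{-8/3})$ samples on any bounded domain.

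**Keywords:** composition, nonconvex constraints, sample reuse, metric entropy, sample complexity, lower bound

**Mathematics Subject Classification 2020:** 90C15, 90C26, 90C30, 90C60

## 1 Introduction

The subject of this paper is the problem

$$\min_{x\in X}\ \{\Gamma(x)\equiv f(h(x))\}+\Lambda(x)\qquad\text{s.t.}\quad g_i(x)\le0,\quad i=1,\dots,m. \tag{1.1}$$

The set $X\subseteq\mathbb R^n$ is closed and convex. The function $\Lambda:\mathbb R^n\to\mathbb R$ is convex, and its proximal operator over $X$ is available. The constraints are smooth, possibly nonconvex, and can be evaluated exactly. The maps $h=\mathbb E_\phi[H(\cdot;\phi)]:\mathbb R^n\to\mathbb R^{\bar n}$ and $f=\mathbb E_\xi[F(\cdot;\xi)]:\mathbb R^{\bar n}\to\mathbb R$ are accessible through independent samples of $\phi$ and $\xi$. A standard example is risk-averse portfolio optimization, where $X$ is the simplex $\Delta^n=\{x\ge0:\sum_ix_i=1\}$ and a sample is a vector of asset returns.

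Jin and Wang [8] introduced the primal-dual method STEP for (1.1). Their main result [8, Theorem 3.7] gives an $\epsilon$-stationary point after $\mathcal O(\epsilon^{-4})$ iterations and $\mathcal O(\epsilon^{-6})$ samples. With a feasible initial point or a preliminary feasibility phase, these bounds become $\mathcal O(\epsilon^{-3})$ and $\mathcal O(\epsilon^{-5})$.

Better rates are known in special cases. Ghadimi, Ruszczyński and Wang [7] obtain $\mathcal O(\epsilon^{-4})$ without functional constraints. Lu, Mei and Xiao [12] obtain $\tilde{\mathcal O}(\epsilon^{-4})$ with constraints and a single-level objective. The rates of order $\epsilon^{-3}$ in [12, 16] require smoothness of the sample functions, at least in mean square, and [8] makes no such assumption. Without it, Arjevani et al. [1] show that $\Omega(\epsilon^{-4})$ stochastic gradient queries are necessary for unconstrained problems.

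When samples are data records, they can be stored and evaluated again. The number of samples and the number of queries are then different resources, a distinction studied for convex problems by Foster et al. [6]. The usual way to justify reuse is uniform convergence of gradients, as in [13]. This requires a net of the domain at scale $\epsilon$. It costs about $n\epsilon^{-2}$ samples in general and about $\epsilon^{-4}\log n$ on the simplex, so it gives no gain in high dimension. Samples are also reused in [9], across subproblems that are solved to high accuracy.

### 1.1 Contributions

We show that a much coarser net suffices. A pass of $\ell$ steps lowers the objective by about $\ell\epsilon^2$ unless the iterates are nearly stationary. This decrease pays for one rounding at scale $\delta\approx\sqrt\ell\,\epsilon$. After rounding, the next pass depends on the past only through a point of a $\delta$-net. The same $\ell$ batches can therefore be used again, provided $\ell$ exceeds the logarithm of the size of the net. On the simplex the two requirements balance at $\delta\approx\sqrt\epsilon$ and $\ell\approx1/\epsilon$.

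Theorem 3.3 turns this into a general bound under the assumptions of [8]. Theorem 4.1 gives a bound sublinear in $n$. Theorem 5.1 shows that no single-pass method can match our bound on the simplex. Table 1 compares the results.

| Result | Setting | Samples | Proximal steps |
|---|---|---|---|
| STEP [8] | any $X$ | $\mathcal O(\epsilon^{-6})$ | $\mathcal O(\epsilon^{-4})$ |
| STEP+ [8] | any $X$ | $\mathcal O(\epsilon^{-5})$ | $\mathcal O(\epsilon^{-3})$ |
| [12] | no composition | $\tilde{\mathcal O}(\epsilon^{-4})$ | $\tilde{\mathcal O}(\epsilon^{-4})$ |
| Theorem 5.1 | simplex, any single-pass method | $\Omega(\epsilon^{-4}/\log^4\frac1\epsilon)$ | – |
| Corollary 3.4(a) | $X$ in an $\ell_1$-ball | $\mathcal O(\sqrt{\log(2n)}\,\epsilon^{-3})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$ |
| Corollary 3.4(b) | Gaussian width $\mathrm w$ | $\mathcal O(\epsilon^{-2}+\mathrm w\epsilon^{-3})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$ |
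| Corollary 3.4(c) | any $X$ | $\mathcal O(\min\{\epsilon^{-4},n\epsilon^{-2}\log\frac1\epsilon\})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$ |
| Theorem 4.1 | any $X$ | $\tilde{\mathcal O}(n^{1/3}\epsilon^{-8/3}+\bar n\epsilon^{-2})$ | $\tilde{\mathcal O}(\epsilon^{-5/2})$, after a search |

*Table 1: Complexities without smoothness of the sample functions. The term $\bar n\epsilon^{-2}$ is absent if $X$ is bounded or $f$ is known.*

Several tools are borrowed. Controlling adaptive reuse through description length goes back to Dwork et al. [5]. Our gradient estimator combines the median selection of Nemirovski and Yudin [14] with a Lepski-type choice of confidence level, as in Devroye et al. [4]. A smoothed exact penalty is used in [10], among other places. Lowy, Ullman and Wright [11] warm-start a stationarity method at an approximate global minimizer in private optimization, and Section 4 adapts that idea. Section 5 uses the zero-chain technique of [1, 3]. Its new element is a chain arranged as a binary counter, which fits inside the simplex.

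### 1.2 Notations and organization

We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The symbols $[\cdot]_+$, $\odot$, $\mathbf d$ and $\mathcal N_X$ denote the positive part, the componentwise product, the distance and the normal cone. The Jacobian of $g=(g_1,\dots,g_m)^T$ is $\nabla g$, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin.

Constants in $\mathcal O(\cdot)$ depend on $m$, the constants in the assumptions, and the objective gap and constraint violation at the initial point. They do not depend on $n$, $\bar n$ or $\epsilon$. The notation $\tilde{\mathcal O}$ hides powers of $\log(1/\epsilon)$. The sample complexity is the number of independent draws of $\phi$ and $\xi$.

Section 2 describes the method and Section 3 analyzes it. Section 4 treats the two-stage variant, and Section 5 proves the lower bound.

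## 2 Algorithm description

We use the solution concept of [8].

**Definition 2.1.** A random point $x\in X$ is *$\epsilon$-stationary* for (1.1) if, for some random $z\in\mathbb R^m_+$,

$$\mathbb E\,\mathbf d\big(\nabla\Gamma(x)+\partial\Lambda(x)+\nabla g(x)^Tz+\mathcal N_X(x),\mathbf 0\big)\le\epsilon,\qquad\mathbb E\|[g(x)]_+\|\le\epsilon,\qquad\mathbb E\|z\odot g(x)\|\le\epsilon.$$

In terms of the constants of Assumptions 3.1–3.4 below, put

$$L_0=L_{f,0}L_{h,0},\qquad L=L_{h,0}^2L_{f,1}+L_{f,0}L_{h,1},\qquad\sigma=L_0+L_{f,0}\sigma_{h,1}+L_{h,0}\sigma_f+L_{h,0}L_{f,1}\sigma_{h,0},$$

$$\rho=\frac{2+L_0+G_\Lambda}{\nu},\qquad\kappa=\sqrt m\,\rho L_{g,1},\qquad\lambda=2(L+\kappa),\qquad\beta=\frac{2\rho(1+\rho)}{\epsilon},\qquad\eta=\frac{\epsilon}{50}.$$

In Sections 2–4 we assume $0<\epsilon\le(2+2(1+\rho)\sqrt mG)^{-1}$. The batch size $B$ is the least power of two with $B\ge\max\{8,(288\sigma/\eta)^2\}$. Thus $B=\mathcal O(\epsilon^{-2})$.

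**The penalty.** Define

$$P(x)=\max_{z\ge0,\ \|z\|\le\rho}\Big\{\langle z,g(x)\rangle-\frac{\|z\|^2}{2\beta}\Big\},\qquad\Phi=\Gamma+\Lambda+P.$$

The maximum is attained at $z(x)=\Pi_\rho(\beta[g(x)]_+)$.

**The gradient estimator.** Given a point $w$ and a group of $b$ pairs $(\phi_i,\xi_i)$, the *group estimate* of $\nabla\Gamma(w)$ is $A^Tc$, where

$$y=\frac1b\sum_iH(w;\phi_i),\qquad A=\frac1b\sum_i\nabla H(w;\phi_i),\qquad c=\Pi_{L_{f,0}}\Big(\frac1b\sum_i\nabla F(y;\xi_i)\Big). \tag{2.1}$$

Given $q$ vectors, assign to each the least radius of a ball about it that contains more than $q/2$ of them. Their *median* is the first vector for which this radius is smallest.

Let $\mathcal B$ be a batch of $B$ independent pairs. For each $q\in\{8,16,\dots,B\}$, split $\mathcal B$ into $q$ equal groups, let $v_q$ be the median of the group estimates, and put $r_q=6\sigma\sqrt{q/B}$. Call $q$ *admissible* if $\|v_q-v_{q'}\|\le r_q+r_{q'}$ for all $q'>q$. The value $q=B$ is always admissible. With $\hat q$ the least admissible value, define

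$$v(w;\mathcal B)=\Pi_{L_0}(v_{\hat q}).$$

**The subproblem.** For $w,v\in\mathbb R^n$, let

$$\psi_{w,v}(x)=\langle v,x-w\rangle+\frac\lambda2\|x-w\|^2+P(x)+\Lambda(x)+\mathbf 1_X(x),$$

where $\mathbf 1_X$ is the convex indicator of $X$. We denote by $T(w,v)\in X$ a point satisfying

$$\mathbf d\big(\partial\psi_{w,v}(T(w,v)),\mathbf 0\big)\le\eta. \tag{2.2}$$

It is computed by the deterministic procedure of Lemma 3.4, whose only inputs are $w$ and $v$.

> **Algorithm 2.1** Recycled-sample proximal method (RSP)
>
> **Input:** $x^0\in X$, integers $1\le\ell\le K$, and a Borel map $Q:X\to\mathbb R^n$.
>
> 1. Draw independent batches $\mathcal B_0,\dots,\mathcal B_{\ell-1}$ of $B$ pairs each.
> 2. For $k=0,\dots,K-1$:
>    - set $w^k=Q(x^k)$ if $k$ is a positive multiple of $\ell$, and $w^k=x^k$ otherwise;
>    - set $v^k=v(w^k;\mathcal B_{k\bmod\ell})$ and $x^{k+1}=T(w^k,v^k)$.
>
> **Output:** $x^R$ and $z(x^R)$, where $R$ is independent and uniform on $\{1,\dots,K\}$.

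The algorithm draws $2\ell B$ samples, whatever the value of $K$.

## 3 Theoretical analysis

### 3.1 Preliminaries

The assumptions are those of [8]. As there, Assumptions 3.2 and 3.4 are imposed along the iterates of the method being analyzed. They hold in particular if the stated inequalities hold on all of $X$. All constants other than $C^*$ are taken positive.

**Assumption 3.1.** The sample functions are almost surely differentiable, and $\Gamma+\Lambda\ge C^*$ on $X$. The maps $f,\nabla f,h,\nabla h,g_i,\nabla g_i$ are globally Lipschitz with constants $L_{f,0},L_{f,1},L_{h,0},L_{h,1},L_{g,0},L_{g,1}$, respectively.

**Assumption 3.2.** At every iterate, $[g_i(x^k)]_+\le G$ for all $i$, and all elements of $\partial\Lambda(x^k)$ have norm at most $G_\Lambda$.

**Assumption 3.3.** For all $x\in\mathbb R^n$ and $y\in\mathbb R^{\bar n}$, the estimates $\nabla F(y;\xi)$, $H(x;\phi)$ and $\nabla H(x;\phi)$ of $\nabla f(y)$, $h(x)$ and $\nabla h(x)$ are unbiased. Their variances are at most $\sigma_f^2$, $\sigma_{h,0}^2$ and $\sigma_{h,1}^2$, the last measured in $\|\cdot\|_F$.

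**Assumption 3.4.** At every iterate, $\nu\|[g(x^k)]_+\|\le\mathbf d\big(\nabla g(x^k)^T[g(x^k)]_++\mathcal N_X(x^k),\mathbf 0\big)$.

By the chain rule, $\|\nabla\Gamma\|\le L_0$ and $\nabla\Gamma$ is $L$-Lipschitz. Fix a positive number

$$\Delta_0\ge\Gamma(x^0)+\Lambda(x^0)-C^*+\rho\|[g(x^0)]_+\|.$$

**Lemma 3.1.** *We have $0\le P\le\rho\|[g]_+\|$ and $\nabla P(x)=\nabla g(x)^Tz(x)$. The function $P+\frac\kappa2\|\cdot\|^2$ is convex, and $\nabla P$ is $(\kappa+\beta mL_{g,0}^2)$-Lipschitz. In particular, $\Phi(x^0)-\inf_X\Phi\le\Delta_0$.*

*Proof.* The bounds on $P$ follow from its definition. The gradient formula holds because the maximizer is unique. For $\|z\|\le\rho$, the function $\langle z,g(\cdot)\rangle$ has a $\kappa$-Lipschitz gradient, so $P+\frac\kappa2\|\cdot\|^2$ is a maximum of convex functions. Finally, $z(\cdot)$ is $\beta\sqrt mL_{g,0}$-Lipschitz and $\|\nabla g\|\le\sqrt mL_{g,0}$. □

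**Lemma 3.2** ([14]). *Suppose each of $q$ independent random vectors is within $r$ of a fixed vector $v$ with probability at least $3/4$. Then their median is within $3r$ of $v$ with probability at least $1-e^{-q/8}$.*

*Proof.* By Hoeffding's inequality, with the stated probability more than half of the vectors are within $r$ of $v$. Each of these is assigned a radius of at most $2r$, hence so is the median. The ball about the median contains more than half of the vectors, so it contains one within $r$ of $v$. □

**Lemma 3.3.** *Let $s=144\sigma$. For every fixed $w\in\mathbb R^n$,*

$$\mathbb E\exp\big(B\|v(w;\mathcal B)-\nabla\Gamma(w)\|^2/s^2\big)\le2.$$

*Proof.* In the notation of (2.1),

$$\|A^Tc-\nabla\Gamma(w)\|\le L_{f,0}\|A-\nabla h(w)\|_F+L_{h,0}\|c-\nabla f(y)\|+L_{h,0}L_{f,1}\|y-h(w)\|.$$

The $\xi_i$ are independent of $y$, and the projection in (2.1) does not increase the distance to $\nabla f(y)$. So a group estimate has root-mean-square error at most $\sigma/\sqrt b$. Markov's inequality and Lemma 3.2 give

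$$\mathbb P\big(\|v_q-\nabla\Gamma(w)\|>r_q\big)\le e^{-q/8}.$$

Fix $q$. Outside an event of probability $\sum_{j\ge0}e^{-2^jq/8}\le2e^{-q/8}$, every $v_{q'}$ with $q'\ge q$ is within $r_{q'}$ of $\nabla\Gamma(w)$. Then $q$ is admissible, so $\hat q\le q$ and $\|v_{\hat q}-v_q\|\le2r_q$. The error of $v(w;\mathcal B)$ is then at most $3r_q$.

Put $W=B\|v(w;\mathcal B)-\nabla\Gamma(w)\|^2/(648\sigma^2)$. We claim that $\mathbb P(W>t)\le3e^{-t/8}$ for all $t\ge0$. For $t<8$ this is trivial. For $8\le t\le B$, apply the preceding paragraph with $q\in[t,2t)$. For $t>B$ the probability is zero, since the error never exceeds $2L_0\le2\sigma$. Therefore

$$\mathbb Ee^{W/32}\le1+\frac3{32}\int_0^\infty e^{-3t/32}\,dt=2.$$

Since $648\cdot32=144^2$, the lemma follows. □

**Lemma 3.4.** *There is a deterministic procedure that computes $T(w,v)$ satisfying (2.2) for all $w,v$. If $\|w^k-x^k\|^2\le\Delta_0/\lambda$, then step $k$ of RSP uses $\mathcal O(\epsilon^{-1/2}\log(1/\epsilon))$ proximal steps and evaluations of $(g,\nabla g)$, and*

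$$\|x^{k+1}-x^k\|\le C_0:=\frac2\lambda\Big(1+L_0+G_\Lambda+\sqrt m\rho L_{g,0}+\sqrt{\lambda\Delta_0}\Big).$$

*Proof.* Write $\psi=\psi_{w,v}$, with minimizer $x^*$ and minimum $\psi^*$. By Lemma 3.1, the smooth part of $\psi$ is $\mu$-strongly convex with $\mu=\lambda/2$. Its gradient is Lipschitz with constant $L_\psi=\lambda+\kappa+\beta mL_{g,0}^2=\mathcal O(1/\epsilon)$.

Let $x^+$ be the proximal gradient step from $x$ with step size $1/L_\psi$. The standard inequalities for this step [2, Chapter 10] are

$$\mathbf d(\partial\psi(x^+),\mathbf 0)\le2L_\psi\|x^+-x\|,\qquad\frac{L_\psi}2\|x^+-x\|^2\le\psi(x)-\psi^*,\qquad\psi(x^+)-\psi^*\le\frac{L_\psi}2\|x-x^*\|^2.$$

Run the accelerated proximal gradient method from $u_0=w^+$. By [2, Theorem 10.42], its iterates satisfy

$$\psi(u_j)-\psi^*\le\Big(1-\sqrt{\mu/L_\psi}\Big)^j\Big(\psi(u_0)-\psi^*+\frac\mu2\|u_0-x^*\|^2\Big)\le\Big(1-\sqrt{\mu/L_\psi}\Big)^jL_\psi\|w-x^*\|^2.$$

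Return $u_j^+$ for the first $j$ with $2L_\psi\|u_j^+-u_j\|\le\eta$. This point satisfies (2.2), and $j=\mathcal O\big(\sqrt{L_\psi/\mu}\,\log(2+L_\psi\|w-x^*\|/\eta)\big)$.

At step $k$, the function $\psi$ has a subgradient at $x^k$ of norm at most $\mu C_0-1$. Strong monotonicity of $\partial\psi$ gives $\|x^*-x^k\|\le C_0$ and, by (2.2), $\|x^{k+1}-x^k\|\le C_0$. In particular $\|w^k-x^*\|=\mathcal O(1)$. □

### 3.2 Iteration and sample complexities

Set $K=\lceil\lambda\Delta_0/\eta^2\rceil$. Let $\mathcal Z\subset\mathbb R^n$ be a finite deterministic set. We call $Q$ a *$\delta$-rounding onto $\mathcal Z$* if

$$Q(x)\in\mathcal Z\quad\text{and}\quad\|Q(x)-x\|\le\delta\qquad\text{for all }x\in X\text{ with }\|x-x^0\|\le C_0K.$$

Given such a map, take

$$\ell=\min\Big\{K,\ \big\lceil\lambda^2\delta^2/\eta^2+\log(1+|\mathcal Z|)\big\rceil\Big\}. \tag{3.1}$$

If $\ell=K$, no rounding takes place. If $\ell<K$, then $\delta^2\le\Delta_0/\lambda$. In both cases Lemma 3.4 applies inductively at every step, and all iterates stay within $C_0K$ of $x^0$.

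Write $e^k=v^k-\nabla\Gamma(w^k)$, $d_k=\|x^{k+1}-w^k\|$, and

$$S(x)=\mathbf d\big(\nabla\Gamma(x)+\partial\Lambda(x)+\nabla g(x)^Tz(x)+\mathcal N_X(x),\mathbf 0\big).$$

The next lemma shows that rounding costs only the square of the rounding error. This holds although $\Lambda$ is nonsmooth and $w^k$ may be infeasible, because $w^k$ serves only as the center of the model.

**Lemma 3.5.** *For every $k$,*

$$\lambda^2d_k^2\le8\lambda\big(\Phi(x^k)-\Phi(x^{k+1})\big)+24\|e^k\|^2+8\eta^2+8\lambda^2\|x^k-w^k\|^2, \tag{3.2}$$

$$S(x^{k+1})^2\le3\eta^2+3\|e^k\|^2+7\lambda^2d_k^2. \tag{3.3}$$

*Proof.* Let $\psi=\psi_{w^k,v^k}$. Since $L\le\lambda/2$, every $x\in X$ satisfies

$$\Big|\Phi(x)-\Gamma(w^k)-\psi(x)+\frac\lambda2\|x-w^k\|^2\Big|\le\|e^k\|\|x-w^k\|+\frac\lambda4\|x-w^k\|^2.$$

Apply this at $x^{k+1}$ and at $x^k$, and use Young's inequality:

$$\Phi(x^{k+1})\le\Gamma(w^k)+\psi(x^{k+1})-\frac\lambda8d_k^2+\frac2\lambda\|e^k\|^2,$$

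$$\Gamma(w^k)+\psi(x^k)\le\Phi(x^k)+\lambda\|x^k-w^k\|^2+\frac1\lambda\|e^k\|^2.$$

Strong convexity and (2.2) give $\psi(x^{k+1})\le\psi(x^k)+\eta^2/\lambda$. Adding these three inequalities proves (3.2).

By (2.2) and the formula for $\nabla P$, we have $S(x^{k+1})\le\eta+\|e^k\|+(L+\lambda)d_k$. This implies (3.3). □

After the first pass, $w^k$ depends on the batch that is evaluated at it. The errors are nevertheless small on average.

**Lemma 3.6.** *Under (3.1), $\frac1K\sum_{k<K}\mathbb E\|e^k\|^2\le\eta^2$. The same holds for any $K$ when $\ell=K$.*

*Proof.* For a fixed point $a\in\mathbb R^n$, consider one pass started at $a$:

$$w_0(a)=a,\qquad w_{j+1}(a)=T\big(w_j(a),v(w_j(a);\mathcal B_j)\big).$$

Its total squared error is

$$E(a)=\sum_{j=0}^{\ell-1}\big\|v(w_j(a);\mathcal B_j)-\nabla\Gamma(w_j(a))\big\|^2.$$

The point $w_j(a)$ depends only on $\mathcal B_0,\dots,\mathcal B_{j-1}$. Applying Lemma 3.3 conditionally $\ell$ times gives $\mathbb E\exp(BE(a)/s^2)\le2^\ell$.

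Let $\mathcal A=\mathcal Z\cup\{x^0\}$ if $\ell<K$, and $\mathcal A=\{x^0\}$ if $\ell=K$. In both cases $\log|\mathcal A|\le\ell$. By Jensen's inequality,

$$\mathbb E\max_{a\in\mathcal A}E(a)\le\frac{s^2}B\log\sum_{a\in\mathcal A}\mathbb E\exp\big(BE(a)/s^2\big)\le\frac{2\ell s^2}B.$$

For every realization of the data, each pass of RSP is an initial segment of the pass started at some $a\in\mathcal A$. There are $\lceil K/\ell\rceil\le2K/\ell$ passes. Hence $\sum_{k<K}\mathbb E\|e^k\|^2\le4Ks^2/B\le K\eta^2$. □

**Theorem 3.1 (Stationarity).** *Under Assumptions 3.1–3.3 and (3.1), $\mathbb E[S(x^R)^2]\le\epsilon^2$.*

*Proof.* There are at most $K/\ell$ roundings. If there is any, then $\lambda^2\delta^2\le\ell\eta^2$. Hence $\lambda^2\sum_k\|x^k-w^k\|^2\le K\eta^2$. Also $\lambda(\Phi(x^0)-\Phi(x^K))\le\lambda\Delta_0\le K\eta^2$. Summing (3.2) and using Lemma 3.6 gives

$$\frac1K\sum_{k<K}\lambda^2\mathbb Ed_k^2\le48\eta^2.$$

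By (3.3), $\mathbb E[S(x^R)^2]\le342\eta^2\le\epsilon^2$. □

**Theorem 3.2 (Feasibility and complementary slackness).** *Under Assumptions 3.1, 3.2 and 3.4, any random iterate $x$ with $\mathbb E[S(x)^2]\le\epsilon^2$ is $\epsilon$-stationary, with multiplier $z(x)$.*

*Proof.* The vector $z(x)$ is a positive multiple of $[g(x)]_+$, and $\mathcal N_X(x)$ is a cone. So Assumption 3.4 gives

$$\nu\|z(x)\|\le\mathbf d\big(\nabla g(x)^Tz(x)+\mathcal N_X(x),\mathbf 0\big)\le S(x)+L_0+G_\Lambda.$$

If $S(x)\le1$, then $\|z(x)\|<\rho$. In that case $z(x)=\beta[g(x)]_+$ and $\|[g(x)]_+\|\le\rho/\beta$. If $S(x)>1$, then $\|[g(x)]_+\|\le\sqrt mG\,S(x)^2$. Therefore

$$\mathbb E\|[g(x)]_+\|\le\frac\rho\beta+\sqrt mG\epsilon^2\le\frac\epsilon{1+\rho}.$$

Since $z_i(x)=0$ whenever $g_i(x)\le0$, we have $\|z(x)\odot g(x)\|\le\rho\|[g(x)]_+\|$. Finally, $\mathbb ES(x)\le\epsilon$ by Jensen's inequality. □

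**Theorem 3.3 (Iteration and sample complexities).** *Let Assumptions 3.1–3.4 hold, let $x^0\in X$ be arbitrary, and let $Q$ be a $\delta$-rounding onto $\mathcal Z$. With the choice (3.1), RSP returns an $\epsilon$-stationary point of (1.1) from*

$$\mathcal O\Big(\epsilon^{-2}\min\big\{\epsilon^{-2},\ \delta^2\epsilon^{-2}+\log(1+|\mathcal Z|)\big\}\Big)$$

*samples. It performs $\mathcal O(\epsilon^{-2})$ iterations, $\mathcal O(\epsilon^{-5/2}\log(1/\epsilon))$ proximal steps and evaluations of $(g,\nabla g)$, and $\mathcal O(\epsilon^{-4}\log(1/\epsilon))$ evaluations of $H$, $\nabla H$ and $\nabla F$.*

*Proof.* Theorems 3.1 and 3.2 give $\epsilon$-stationarity. The number of samples is $2\ell B$. Each of the $K=\mathcal O(\epsilon^{-2})$ iterations makes $\mathcal O(B\log B)$ evaluations of sample functions, and Lemma 3.4 bounds its remaining cost. □

**Corollary 3.4.** *Under Assumptions 3.1–3.4, the following numbers of samples suffice for an $\epsilon$-stationary point.*

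*(a) If $\|x\|_1\le D$ on $X$ for a constant $D$, then $\mathcal O(\sqrt{\log(2n)}\,\epsilon^{-3})$.*

*(b) If $X$ is bounded and has Gaussian width $\mathrm w=\mathbb E\sup_{x\in X}\langle\zeta,x\rangle$, where $\zeta\sim N(0,I_n)$, then $\mathcal O(\epsilon^{-2}+\mathrm w\epsilon^{-3})$.*

*(c) For arbitrary $X$, $\mathcal O(\min\{\epsilon^{-4},\,n\epsilon^{-2}\log(1/\epsilon)\})$.*

*In (a) and (c), one rounding takes $\mathcal O(n)$ operations.*

*Proof.* (a) Let $b=\log(2n+1)$. If $b>\epsilon^{-2}$, the bound $\mathcal O(\epsilon^{-4})$ already suffices. Otherwise let $j=\lceil1/(\epsilon\sqrt b)\rceil\le2/(\epsilon\sqrt b)$. Let $Q$ round each coordinate toward zero to a multiple of $D/j$. Then

$$\|Q(x)-x\|^2\le\|Q(x)-x\|_\infty\|Q(x)-x\|_1\le D^2/j=:\delta^2.$$

There are at most $(2n+1)^j$ integer vectors of $\ell_1$-norm at most $j$, so $\log|\mathcal Z|\le jb$. Both $\delta^2\epsilon^{-2}$ and $\log(1+|\mathcal Z|)$ are thus $\mathcal O(\sqrt b/\epsilon)$.

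(b) By Sudakov's inequality [15, Section 7.4], $X$ has a $\delta$-net $\mathcal Z$ with $\log|\mathcal Z|\le C\mathrm w^2/\delta^2$, where $C$ is an absolute constant. Take $\delta^2=\mathrm w\epsilon+\epsilon^2$ and round to a nearest net point.

(c) Take $\delta=\eta/\lambda$ and round to a nearest point of $(2\delta/\sqrt n)\mathbb Z^n$. The lattice cubes centered at the relevant points lie in a ball of radius $C_0K+2\delta$. The unit ball has volume at most $(5/\sqrt n)^n$. Hence $|\mathcal Z|\le(5(C_0K+2\delta)/(2\delta))^n$, and $\log(1+|\mathcal Z|)=\mathcal O(n\log(1/\epsilon))$. □

## 4 Two-stage RSP

Assumption 3.3 also bounds the variance of the values of $H$. These values can be used to find a starting point from which little descent remains. The resulting sample bound is sublinear in $n$, at the price of a search whose cost is exponential in the dimension.

**Theorem 4.1.** *Under Assumptions 3.1–3.4, an $\epsilon$-stationary point of (1.1) can be found from*

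$$\mathcal O\Big(\big(n\log\tfrac1\epsilon\big)^{1/3}\epsilon^{-8/3}+\bar n\,\epsilon^{-2}\log\tfrac1\epsilon\Big)$$

*samples. The second term can be dropped if $f$ is known. It can also be dropped if $X$ is bounded, with a constant that then depends on the diameter of $X$.*

For example, if $X$ is a Euclidean ball and $n\approx\epsilon^{-2}$, the bound is $\tilde{\mathcal O}(\epsilon^{-10/3})$, while Corollary 3.4(c) gives $\mathcal O(\epsilon^{-4})$.

*Proof.* Put $\gamma=(n\log(1/\epsilon))^{1/3}\epsilon^{4/3}\ge\epsilon^2$. If $\gamma>1$, Corollary 3.4(c) gives the result, so assume $\gamma\le1$. Denote the given initial point by $\bar x$, and define $\Delta_0$ with $\bar x$ in place of $x^0$. Let

$$Y=\{x\in X:\|x-\bar x\|\le\varrho\},\qquad\varrho=2\Delta_0/\eta.$$

Choose a $\gamma$-net $\mathcal A\subset Y$ that contains $\bar x$ and has $\log|\mathcal A|=\mathcal O(n\log(1/\epsilon))$.

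We use the following consequence of Lemma 3.2 and a union bound. Given $M$ fixed quantities with unbiased estimators of bounded variance, medians of group means estimate all of them within $r$, with probability at least $1-\epsilon^3$, from $\mathcal O((1+r^{-2})\log(M/\epsilon))$ common samples.

*Step 1: estimating objective values.* With $\mathcal O(n\gamma^{-2}\log(1/\epsilon))$ inner samples, obtain vectors $y_a$ such that $\|y_a-h(a)\|\le\gamma$ for all $a\in\mathcal A$. Condition on these vectors. We next define numbers $\hat f_a$, according to the case.

If $f$ is known, put $\hat f_a=f(y_a)$.

If $X$ is bounded, let $U$ be uniform on $[0,1]$. The variable $\langle\nabla F(y_{\bar x}+U(y_a-y_{\bar x});\xi),\,y_a-y_{\bar x}\rangle$ has mean $f(y_a)-f(y_{\bar x})$ and bounded variance. Let $\hat f_a$ estimate this mean within $\gamma$. This takes $\mathcal O(n\gamma^{-2}\log(1/\epsilon))$ outer samples.

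In the general case, put $\eta'=\eta/(4L_{h,0})$. All $y_a$ lie in the ball of radius $L_{h,0}\varrho+2$ about $y_{\bar x}$. Estimate $\nabla f$ within $\eta'/2$ on an $\eta'/(2L_{f,1})$-net of this ball, using $\mathcal O(\bar n\epsilon^{-2}\log(1/\epsilon))$ samples. Extension by nearest net points gives a vector field within $\eta'$ of $\nabla f$ on the ball. Let $I_{aa'}$ be its integral along the segment from $y_{a'}$ to $y_a$. Choose the $\hat f_a$ so that

$$|\hat f_a-\hat f_{a'}-I_{aa'}|\le\eta'\|y_a-y_{a'}\|\qquad\text{for all }a,a'\in\mathcal A.$$

This linear system is feasible, because the numbers $f(y_a)$ satisfy it. For any solution, $\hat f_a-\hat f_{a'}$ is within $2\eta'(L_{h,0}\|a-a'\|+2\gamma)$ of $f(y_a)-f(y_{a'})$.

For $x\in Y$, put $\hat\Gamma(x)=\hat f_a$, where $a$ is a nearest point of $\mathcal A$. In all three cases, with probability at least $1-2\epsilon^3$,

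$$\big|(\hat\Gamma-\Gamma)(x)-(\hat\Gamma-\Gamma)(x')\big|\le\mathcal O(\gamma)+\frac\eta2\|x-x'\|\qquad\text{for all }x,x'\in Y. \tag{4.1}$$

*Step 2: choosing the starting point.* Let $x^0$ minimize $\hat\Gamma+\Lambda+P+\eta\|\cdot-\bar x\|$ over $Y$ up to an error $\gamma$. If a construction in Step 1 cannot be carried out, put $x^0=\bar x$.

Suppose (4.1) holds. For $x\in Y$,

$$\Phi(x^0)+\eta\|x^0-\bar x\|\le\Phi(x)+\eta\|x-\bar x\|+\frac\eta2\|x-x^0\|+\mathcal O(\gamma).$$

Taking $x=\bar x$ gives $\Phi(x^0)\le\Phi(\bar x)-\frac\eta2\|x^0-\bar x\|+\mathcal O(\gamma)$. For $x\in X\setminus Y$ we have $\Phi(\bar x)-\Phi(x)\le\Delta_0\le\frac\eta2\|x-\bar x\|$. The triangle inequality now shows that

$$\Phi(x^0)-\Phi(x)\le\mathcal O(\gamma)+2\eta\|x-x^0\|\qquad\text{for all }x\in X. \tag{4.2}$$

Whether or not (4.1) holds,

$$\Phi(x^0)-\inf_X\Phi\le\Delta_0+(L_0+G_\Lambda+\sqrt m\rho L_{g,0})\varrho=\mathcal O(1/\epsilon).$$

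So the failure event contributes $\mathcal O(\epsilon^2)=\mathcal O(\gamma)$ to the expected descent.

*Step 3: descent.* Run RSP from $x^0$ with fresh batches and $\ell=K$. By Step 2, there is a constant $C_1$, independent of $K$, such that

$$\mathbb E[\Phi(x^0)-\Phi(x^K)]\le C_1\gamma+2\eta\sum_{k<K}\mathbb Ed_k.$$

Take $K=\lceil\lambda C_1\gamma/\eta^2\rceil$ and put $\bar d=\frac1K\sum_k\lambda^2\mathbb Ed_k^2$, which is finite by Lemma 3.4. Sum (3.2), and use Lemma 3.6 together with $16\eta\lambda d_k\le\frac12\lambda^2d_k^2+128\eta^2$. This gives

$$\bar d\le8\eta^2+\tfrac12\bar d+128\eta^2+32\eta^2,$$

so $\bar d\le336\eta^2$. By (3.3), $\mathbb E[S(x^R)^2]\le2358\eta^2\le\epsilon^2$, and Theorem 3.2 applies.

Step 3 draws $2KB=\mathcal O(\gamma\epsilon^{-4})$ samples. By the choice of $\gamma$, both $\gamma\epsilon^{-4}$ and $n\gamma^{-2}\log(1/\epsilon)$ equal $(n\log(1/\epsilon))^{1/3}\epsilon^{-8/3}$. □

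## 5 A lower bound for single-pass methods

The instances of [1] are unconstrained. They leave open whether the geometry of the simplex alone could explain Corollary 3.4(a). We now show that it cannot.

Take $\bar n=1$, $f(y)=y$, $\Lambda\equiv0$ and $g\equiv-1$, so that $\Gamma=h$. A *single-pass method with $N$ samples and $J$ queries per sample* works in $N$ rounds. In each round it draws a fresh $\phi$ and observes $H(\cdot;\phi)$ and $\nabla H(\cdot;\phi)$ at up to $J$ adaptively chosen points of $\mathbb R^n$. It never queries that sample again. The method may be randomized and may remember all answers. This class contains STEP and the usual minibatch, momentum and recursive variance-reduction methods.

**Theorem 5.1.** *There is an absolute constant $c>0$ with the following property. Let $0<\epsilon\le c$, $J\ge1$, $n\ge J\epsilon^{-8}$ and*

$$N\le\frac{c\,\epsilon^{-4}}{\log^4(1/\epsilon)}.$$

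*For every single-pass method with $N$ samples, $J$ queries per sample and output $\hat x\in X=\Delta^n$, there is an instance with $\sup|h|,L_{h,0},L_{h,1},\sigma_{h,0},\sigma_{h,1}\le1$ on which*

$$\mathbb E\,\mathbf d\big(\nabla h(\hat x)+\mathcal N_X(\hat x),\mathbf 0\big)>\epsilon.$$

If $J$ and $n$ are polynomial in $1/\epsilon$, RSP solves all these instances with $\mathcal O(\epsilon^{-3}\sqrt{\log(1/\epsilon)})$ samples.

In this section $C$ denotes absolute constants. Fix smooth nondecreasing functions $\theta,\omega:\mathbb R\to[0,1]$ such that

- $\theta=0$ on $(-\infty,0]$ and $\theta=1$ on $[1,\infty)$;
- $\omega=0$ on $(-\infty,-1]$, $\omega=1$ on $[3,\infty)$, and $\omega'\ge1/8$ on $[0,2]$.

Take the complete binary tree of height $\tau$. Number its $M=2^{\tau+1}-1$ nodes in post-order: left subtree, right subtree, then the node itself. The root has number $M$. For $y\in\mathbb R^M$ and a node $u$ of height $j$, put

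$$t_u=2^{-j/2}y_u,\qquad a_u=\theta(t_u-2),\qquad b_u=\theta(t_u-3),\qquad W_j=(j+1)2^{j+1}.$$

For a leaf $u$, define $V_u=\omega(t_u-2)+\omega(t_u)$. For a node $u$ of height $j\ge1$ with left child $l$ and right child $r$, define

$$V_u=2^j\omega(t_u-2)+a_u(W_j-2^j)+(1-a_u)\Big[V_l+b_l\big(V_r+2^jb_r\,\omega(t_u)\big)\Big]. \tag{5.1}$$

Let $V=V_M$. Once $t_u\ge3$, the descendants of $u$ no longer affect $V$, so their mass can be moved elsewhere. This lets a chain of length $M$ run within an $\ell_1$-budget of order $\sqrt M$.

**Lemma 5.1.**

*(a) The function $V$ is nondecreasing in each coordinate, and $0\le V\le W_\tau$.*

*(b) If $y\ge0$ and $t_M<4$, then some partial derivative of $V$ at $y$ is at least $1/8$.*

*(c) Everywhere, $\|\nabla V\|\le C(\tau+1)2^{\tau/2}$ and $\|\nabla^2V\|\le C(\tau+1)^2$.*

*(d) If $y\ge0$, then $\sum_{u:\,\partial_uV(y)\ne0}y_u<\varrho:=40\cdot2^{\tau/2}$.*

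*Proof.* We argue by induction on the height $j$ of $u$.

(a) The bracket in (5.1) is nondecreasing in each coordinate. It lies between $0$ and $2W_{j-1}+2^j=W_j-2^j$. Hence $V_u$ is nondecreasing and $0\le V_u\le W_j$.

(b) We show that if $t_u<4$, then some partial derivative of $V_u$ is at least $1/8$. For a leaf this is immediate. For an internal node with $t_u\in[2,4)$, the first term of (5.1) supplies it, and the rest of (5.1) is nondecreasing.

Now let $t_u<2$, so that $a_u=0$. If $t_l<4$, apply the induction hypothesis to $V_l$. If $t_l\ge4>t_r$, then $b_l=1$, and we apply it to $V_r$. If $t_l,t_r\ge4$, then $\partial_uV_u\ge2^{j/2}\omega'(t_u)\ge1/8$. In each case the remaining terms have nonnegative derivatives.

(c) If $t_l\le3$, then $b_l=0$. If $t_l\ge3$, then $V_l$ depends on $t_l$ alone. So on each of these two closed half-spaces,

$$V_u=A+\alpha V_{u'}, \tag{5.2}$$

where $u'$ is one child of $u$, and $A$ and $\alpha\in[0,1]$ are smooth functions of $(t_u,t_l,t_r)$. Their first and second derivatives in these variables are bounded by $CW_j$ and $C$, respectively. Let $G_j$ and $G_j'$ be the suprema of $\|\nabla V_u\|$ and $\|\nabla^2V_u\|$ at height $j$. Then

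$$G_j\le G_{j-1}+C2^{-j/2}W_j,\qquad G'_j\le G'_{j-1}+C2^{-j/2}G_{j-1}+C2^{-j}W_j.$$

These recursions give $G_j\le C(j+1)2^{j/2}$ and $G_j'\le C(j+1)^2$.

(d) By (5.2), the support of $\nabla V(y)$ contains at most two nodes of each height. Each of them has $t_u<5$, since $V$ is constant in $t_u$ on $[5,\infty)$. The sum is therefore at most $\sum_{j\le\tau}10\cdot2^{j/2}<\varrho$. □

We now add noise. Let $\phi=(\phi_u)$ consist of independent Bernoulli variables of mean $p\le1/2$, one for each leaf. Define $V(y;\phi)$ by the recursion (5.1), after adding

$$(\phi_u/p-1)\,(1-\theta(t_u-1))\,\omega(t_u)$$

to each leaf function $V_u$.

**Lemma 5.2.**

*(a) The estimates $V(y;\phi)$ and $\nabla V(y;\phi)$ of $V(y)$ and $\nabla V(y)$ are unbiased, with variances at most $C/p$.*

*(b) Let $k$ be a leaf with $\phi_k=0$. On the open set $\{y:y_u<1\text{ for all }u\ge k\}$, the function $V(\cdot;\phi)$ does not depend on $y_k,\dots,y_M$.*

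*Proof.* (a) The recursion is affine in the leaf functions. Thus

$$V(\cdot;\phi)-V=\sum_{u\text{ leaf}}(\phi_u/p-1)U_u,$$

where $U_u$ is $(1-\theta(t_u-1))\omega(t_u)$ times the factors $1-a_{\cdot}$ and $b_{\cdot}$ met on the path from the root to $u$. There are at most two such factors per height. So $0\le U_u\le1$ and $\|\nabla U_u\|\le C\sum_j2^{-j/2}\le C$.

Take two distinct leaves, and let $l$ be the left child of their lowest common ancestor. One of the two functions $U_u$ vanishes when $t_l\ge3$, and the other vanishes when $t_l\le3$. Hence at most one $U_u$ is nonzero at any point. Since $U_u\ge0$, its gradient vanishes wherever it does. The claim follows from $\operatorname{Var}(\phi_u/p)\le1/p$.

(b) On the given set, $a_u=b_u=\theta(t_u-1)=\omega(t_u-2)=0$ for every $u\ge k$. So $y_u$ can enter only through $\omega(t_u)$. For $u=k$, this term has the factor $\phi_k/p=0$. For $u>k$, it has the factor $b_{u-1}=0$. Indeed, if $u$ is internal, then $u-1$ is its right child. If $u$ is a leaf, then $u-1$ is a left child and $u$ lies in the subtree of its sibling. □

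*Proof of Theorem 5.1.* For an injection $\pi:\{1,\dots,M\}\to\{1,\dots,n\}$, write $x_\pi=(x_{\pi(1)},\dots,x_{\pi(M)})$ and define

$$H(x;\phi)=-\frac{24\epsilon}{\varrho}\,\big(1-\theta(\|x\|^2-2)\big)\,V(\varrho x_\pi;\phi).$$

The cutoff factor equals one near $X$ and vanishes when $\|x\|^2\ge3$.

*The constants.* By Lemma 5.1(a) and (c), the function $h$ and its first two derivatives are bounded by $C\epsilon(\tau+1)^22^{\tau/2}$. By Lemma 5.2(a), the variances of $H$ and $\nabla H$ are at most $C\epsilon^2/p$.

Let $\tau$ be the largest integer with $\epsilon(\tau+1)^22^{\tau/2}\le c_1$, and let $p=\epsilon^2/c_1$, where $c_1$ is a small absolute constant. Then all five quantities in the theorem are at most one. For small $c$ we also have

$$p\le\tfrac12,\qquad M\le\varrho^2\le\epsilon^{-2},\qquad2^\tau\ge\frac{\epsilon^{-2}}{C\log^4(1/\epsilon)},\qquad N\le\frac{2^\tau}{8p}.$$

*Points that are not stationary.* Let $x\in X$ satisfy $\varrho x_{\pi(M)}<1$. By Lemma 5.1(b), $\partial_ih(x)\le-3\epsilon$ for some $i$. By Lemma 5.1(d), the support of $\nabla h(x)$ carries less than the whole mass of $x$. So some $i'$ has $x_{i'}>0$ and $\partial_{i'}h(x)=0$. Moving mass from $i'$ to $i$ is a feasible direction, and hence

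$$\mathbf d\big(\nabla h(x)+\mathcal N_X(x),\mathbf 0\big)\ge3\epsilon/\sqrt2>2\epsilon. \tag{5.3}$$

*Progress along the chain.* Let $\phi^1,\dots,\phi^N$ be the samples. Put $k_0=1$. Let $k_i$ be the first leaf $u\ge k_{i-1}$ with $\phi^i_u=0$, and put $k_i=\infty$ if there is none. The expected number of leaves passed in one round is at most $p/(1-p)\le2p$. By Markov's inequality,

$$\mathbb P(k_N=\infty)\le2pN/2^\tau\le1/4.$$

Draw $\pi$ uniformly at random. Condition on the method's random seed and on samples with $k_N<\infty$. Consider a modified run, in which the answers in round $i$ are computed with the arguments $y_u$, $u\ge k_i$, of $V$ replaced by zero. In this run, every query of round $i$ is a function of $\pi(1),\dots,\pi(k_i-1)$. Treat the output as one more query of round $N$.

Call a query $x$ of round $i$ *lucky* if $\|x\|<2$ and $\varrho x_{\pi(u)}\ge1$ for some $u\ge k_i$. A point with $\|x\|<2$ has at most $4\varrho^2$ coordinates that are at least $1/\varrho$. Given $\pi(1),\dots,\pi(k_i-1)$, each remaining $\pi(u)$ is uniform on at least $n-M$ indices. So the modified run contains a lucky query with probability at most

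$$(NJ+1)\,\frac{4M\varrho^2}{n-M}\le8(c+\epsilon^4)\le\frac14.$$

If there is no lucky query, Lemma 5.2(b) shows by induction on the queries that the true run coincides with the modified one. In that case $\varrho\hat x_{\pi(M)}<1$.

Thus (5.3) holds at $\hat x$ with probability at least $1/2$. The expected residual, averaged over $\pi$, exceeds $\epsilon$. It therefore exceeds $\epsilon$ for some fixed $\pi$. □

## 6 Conclusion

Under the assumptions of Jin and Wang, coarse rounding between passes lowers the sample complexity of (1.1) from $\mathcal O(\epsilon^{-5})$ to $\mathcal O(\sqrt{\log(2n)}\,\epsilon^{-3})$ on $\ell_1$-bounded domains. No single-pass method attains an exponent below four there. Domains of small Gaussian width or moderate dimension also admit bounds below $\epsilon^{-4}$.

These gains concern the number of samples drawn and require that samples can be stored. The number of evaluations made by RSP is $\tilde{\mathcal O}(\epsilon^{-4})$. For an arbitrary domain in unrestricted dimension, our sample bound is $\mathcal O(\epsilon^{-4})$. We have not shown that the exponents $3$ and $8/3$ are optimal among methods that reuse samples, and we do not know whether the bound of Theorem 4.1 can be attained in polynomial time.
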